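# A Short Convergence Proof for Multi Type Mean Field Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi type mean field Q-learning replaces the neighbours of an agent by one mean action per type. Its main guarantee, due to Ganapathi Subramanian, Poupart, Taylor and Hegde, is that the learned $Q$ function comes within a bounded distance of the Nash $Q$ function. In this paper, we give a short proof that follows only the table entries at which all neighbours of each type act alike. Under the premises of the original proof, we obtain exact convergence. Under an alternative premise on the policies, we obtain the distance $\gamma D/(1-\gamma)$, where $D$ is the mean field approximation error. The original statement needs correcting: its printed constant cannot hold, and a counterexample shows that its equilibrium assumption must constrain the learners as well as the game.

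## 1 Introduction

Mean field methods make multiagent reinforcement learning (MARL) tractable in large populations. Yang et al. [13] let each agent respond to the mean action of its neighbours, and Ganapathi Subramanian et al. [3] extended this to several types of neighbours. The main result of [3], Theorem 3.4, bounds the limiting distance between the learned function $Q_t$ and the Nash function $Q_*$ in the form
$$Q_*(s,\mathbf a)-Q_t(s,\mathbf a)\le D-S. \tag{1}$$
Its proof uses contraction properties of two operators and an extension of the theorem of Jaakkola et al. [5]. That extension occupies an appendix on rescaled processes and Z-transforms.

In this paper, we replace these steps by one observation. The multi-agent $Q$ function is an average of *unanimous* entries of the mean field table, and at those entries the mean field approximation is exact. Each such entry obeys a scalar averaging recursion. The limiting error $\ell$ therefore satisfies an inequality $\ell\le\gamma(\ell+\delta)$, and solving it finishes the proof. No operator, rescaling or induction over shrinking boxes is needed.

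We do not prove Theorem 3.4 word for word, because in that form it is false. There are two issues.

- **The constant.** In [3], $S=(\psi C_1+\alpha\gamma|D|)/(\alpha\beta_0)$, where $\psi,C_1,\beta_0$ are unspecified positive constants. Thus $S>0$, and (1) fails when all rewards and tables are zero and $D=0$. We give explicit valid values of $S$.
- **The equilibrium.** Assumption 3 of [3] says that an equilibrium of each stage game is "recognized" as a global optimum or a saddle point. The proof then uses, citing [13], that the backed-up values approach the payoffs of this equilibrium. Appendix A shows that this does not follow from the existence of the equilibrium, or even from its uniqueness. We make it explicit, as Hu and Wellman [4] do, and also bound the error when it fails.

## 2 Background

**Stochastic Games**: States, agents and actions are finite in number. Agent $j$ has reward function $r^j$, the transition kernel is $p$, and the discount factor is $\gamma\in[0,1)$. A stationary Nash equilibrium $\pi_*$ has values
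$$Q_*^j(s,\mathbf a)=r^j(s,\mathbf a)+\gamma\sum_{s'}p(s'|s,\mathbf a)\,v_*^j(s'),\qquad v_*^j(s)=\mathbb E_{\pi_*(s)}Q_*^j(s). \tag{2}$$
Here $Q(s)$ denotes the stage game with payoffs $Q^j(s,\cdot)$. We write $\|\cdot\|$ for the maximum norm over all agents and arguments.

A mixed profile $\sigma$ of a stage game $G$ is a *global optimum* if $\mathbb E_\sigma G^j\ge\mathbb E_\mu G^j$ for all $j$ and all distributions $\mu$ on joint actions. It is a *saddle point* if
$$\mathbb E_{(\mu^j,\sigma^{-j})}G^j\le \mathbb E_\sigma G^j\le\mathbb E_{(\sigma^j,\mu^{-j})}G^j\quad\text{for all } j,\mu^j,\mu^{-j}.$$
These are the two kinds of equilibrium in Nash Q-learning [4] and Friend-or-Foe Q-learning [7]. Bowling [2] showed that the contraction argument fails when the kinds are mixed.

**Stochastic Approximation**: The classical analyses of Q-learning by stochastic approximation are [5, 10]. Regehr and Ayoub [8] give an elementary proof using action replay. Belomestny et al. [1] give a proof using vanishing martingale tails, which is the closest to our treatment of noise. Both concern one agent with an exact table.

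We borrow two known devices: measuring the noise at the fixed point [9, 11], and absorbing a convergent noise series into the iterate [6]. To our knowledge, the reduction to unanimous entries and the resulting bounds are new. The only outside result in the main proof is the following [12, §12.13]: *a square integrable martingale converges almost surely on the event that the conditional variances of its increments have a finite sum.*

## 3 Mean Field MARL with Types

We use the model of [3]. The neighbours of agent $j$ form $X=X^j$ groups, each containing one agent of each of the $M$ types. Agents of the same type have the same action set. Given a joint action $\mathbf a$, let $z_i$ be the concatenation of the one-hot actions in group $i$. Then $\bar a^j=\frac1X\sum_i z_i$ lists the mean actions of the $M$ types.

The model assumes that multi-agent $Q$ functions decompose as
$$Q^j(s,\mathbf a)=\frac1X\sum_{i=1}^{X}q^j(s,a^j,z_i). \tag{3}$$
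We write $q$ for the mean field function, which [3] also calls $Q$. Equation (3) relates $Q_*$ to a function $q_*$, and $Q_t$ to the learned table $q_t$.

### 3.1 Mean Field Approximation

Call an entry $x=(s,a^j,z)$ *unanimous* if $z$ is a concatenation of one-hot vectors. Every entry on the right of (3) is unanimous. An average of one-hot vectors is one-hot only when they all coincide, so
$$Q^j(s,\mathbf a)=q^j(s,a^j,\bar a^j)\quad\text{whenever }(s,a^j,\bar a^j)\text{ is unanimous}. \tag{4}$$

For the other entries, let $D$ be any constant such that, for all $t,j,s,\mathbf a$,
$$|Q_t^j(s,\mathbf a)-q_t^j(s,a^j,\bar a^j)|\le D. \tag{5}$$
As in [3, 13], smoothness supplies such a constant.

**Proposition 1.** *Suppose that each $q_t^j(s,a^j,\cdot)$ extends to a function with $L$-Lipschitz gradient on the product of the action simplices, and that $\frac1X\sum_i\|z_i-\bar a^j\|_2^2\le\epsilon$ always. Then (5) holds with $D=\frac12L\epsilon$.*

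*Proof.* The extension $f$ satisfies
$$|f(z_i)-f(\bar a^j)-\nabla f(\bar a^j)\cdot(z_i-\bar a^j)|\le\tfrac L2\|z_i-\bar a^j\|_2^2.$$
Averaging over $i$ cancels the linear terms. ∎

Theorem 3.3 of [3] omits the square in the condition on $\epsilon$. This is harmless when the deviations have norm at most $1$, and otherwise costs a factor of at most $\sqrt{2M}$. Our results hold for every $D$ satisfying (5).

### 3.2 Mean Field Update

At time $t$ the agents play $\mathbf a_t$ in state $s_t$, and observe rewards $r_t^j$ and a next state $s_t'$. The tables are updated by
$$q_{t+1}^j(x)=(1-\alpha_t^j(x))\,q_t^j(x)+\alpha_t^j(x)\,[r_t^j+\gamma v_t^j(s_t')], \tag{6}$$
$$v_t^j(s)=\mathbb E_{\mathbf a\sim\pi_t(s)}\,q_t^j(s,a^j,\bar a^j). \tag{7}$$
The rate $\alpha_t^j(x)\in[0,1]$ is zero unless $x=(s_t,a_t^j,\bar a_t^j)$. The joint policy $\pi_t(s)$ is the product of the Boltzmann policies
$$\pi_t^k(a^k|s)\propto\exp\big(\beta_t\,q_t^k(s,a^k,\bar a_-^k)\big),$$
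where $\bar a_-^k$ is the most recently computed mean action for agent $k$.

Let $\mathcal F_t$ be the history up to and including the choice of $s_t$, $\mathbf a_t$ and the rates. Given $\mathcal F_t$, the reward $r_t^j$ has mean $r^j(s_t,\mathbf a_t)$, and $s_t'$ has law $p(\cdot|s_t,\mathbf a_t)$.

We state the three assumptions, and then two lemmas, before the theorem.

**Assumption 1**: Rewards are bounded in absolute value by a constant $R$. Almost surely, every entry satisfies $\sum_t\alpha_t^j(x)=\infty$ and $\sum_t\alpha_t^j(x)^2<\infty$.

**Assumption 2**: The policies become greedy in the limit, that is, $\beta_t\to\infty$.

**Assumption 3**: For each state $s$, the profile $\pi_*(s)$ is a global optimum or a saddle point of $Q_*(s)$, and every stage game $Q_t(s)$ has an equilibrium $\sigma_t(s)$ of the same kind.

The conditions on the rates come from Lemma 2 of [3]. Agreement of the kinds is needed for the contraction result that [3] imports from [4], and it specifies which Nash $Q$ function is meant.

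To describe how the equilibrium is recognized, put
$$\delta=\limsup_{t\to\infty}\ \max_{j,s}\big|v_t^j(s)-\mathbb E_{\sigma_t(s)}Q_t^j(s)\big|.$$
There are two natural meanings.

- It is *recognized by the update* if $\delta=0$. This is the premise $C_t\to0$ in the proof in [3], and is the limiting form of the requirement in [4].
- It is *recognized by the policies* if $\mathbb E_{\pi_t(s)}Q_t^j(s)-\mathbb E_{\sigma_t(s)}Q_t^j(s)\to0$ for all $j,s$. In this case (5) and (7) give $\delta\le D$.

The policies enter the proof only through $\delta$, so we make no separate use of Assumption 2. The first lemma is due to Hu and Wellman [4].

**Lemma 1.** *If $\sigma$ and $\rho$ are equilibria of the same kind for stage games $G$ and $H$, then $|\mathbb E_\sigma G^j-\mathbb E_\rho H^j|\le\|G-H\|$.*

*Proof.* Take $\mu=\sigma$ for global optima and $\mu=(\sigma^j,\rho^{-j})$ for saddle points. In both cases $\mathbb E_\sigma G^j\le\mathbb E_\mu G^j$ and $\mathbb E_\rho H^j\ge\mathbb E_\mu H^j$. Subtract, and then exchange the roles of the two games. ∎

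**Lemma 2.** *Let real sequences satisfy $y_{t+1}=(1-\alpha_t)y_t+\alpha_t(b_t+\xi_t)$, where $\alpha_t\in[0,1]$, $\sum_t\alpha_t=\infty$, and $\sum_t\alpha_t\xi_t$ converges. Then $\limsup y_t\le\limsup b_t$.*

*Proof.* The tails $T_t=\sum_{k\ge t}\alpha_k\xi_k$ tend to zero, and $w_t=y_t+T_t$ satisfies
$$w_{t+1}=(1-\alpha_t)w_t+\alpha_t(b_t+T_t).$$
If $B>\limsup b_t$, then $w_{t+1}-B\le(1-\alpha_t)(w_t-B)$ from some time $t_0$ on. Since $\prod_{t\ge t_0}(1-\alpha_t)=0$, we get $\limsup y_t=\limsup w_t\le B$. ∎

**Theorem 1.** *Under Assumptions 1 and 3, almost surely, $\delta$ is finite and*
$$\limsup_{t\to\infty}\|Q_t-Q_*\|\le\frac{\gamma\,\delta}{1-\gamma}. \tag{8}$$
*In particular:*

*(i) If the equilibrium is recognized by the update, then $Q_t\to Q_*$. Hence (1) holds in the limit for every $S\le D$, and for no larger $S$.*

*(ii) If it is recognized by the policies, then $\limsup\|Q_t-Q_*\|\le\gamma D/(1-\gamma)$. Hence (1) holds for the limit superior with $S=(1-2\gamma)D/(1-\gamma)$.*

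*Proof.* Equations (6) and (7) take averages, so induction gives $\|q_t\|\le\max\{\|q_0\|,R/(1-\gamma)\}$. Thus $\delta$ and $\ell=\limsup\|Q_t-Q_*\|$ are finite. Lemma 1, applied to $Q_t(s)$ and $Q_*(s)$, gives
$$\limsup_t\|v_t-v_*\|\le\delta+\ell. \tag{9}$$

Fix an agent $j$ and a unanimous entry $x$, and write $\alpha_t=\alpha_t^j(x)$. Define
$$y_t=q_t^j(x)-q_*^j(x),\qquad \xi_t=r_t^j+\gamma v_*^j(s_t')-Q_*^j(s_t,\mathbf a_t).$$
The $\xi_t$ are uniformly bounded, and $\mathbb E[\xi_t|\mathcal F_t]=0$ by (2). Since $\sum\alpha_t^2<\infty$, the martingale $\sum\alpha_t\xi_t$ converges almost surely.

Whenever $\alpha_t\ne0$, the visited entry is $x$, so (4) gives $Q_*^j(s_t,\mathbf a_t)=q_*^j(x)$. Subtracting $q_*^j(x)$ from (6) therefore yields
$$y_{t+1}=(1-\alpha_t)y_t+\alpha_t\big(\gamma\,[v_t^j(s_t')-v_*^j(s_t')]+\xi_t\big). \tag{10}$$
Apply Lemma 2 to $y_t$ and to $-y_t$. By (9), $\limsup|y_t|\le\gamma(\delta+\ell)$.

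There are finitely many pairs $(j,x)$, and by (3) every coordinate of $Q_t-Q_*$ is an average of the corresponding errors $y_t$. Hence $\ell\le\gamma(\delta+\ell)$, which is (8). Parts (i) and (ii) are the cases $\delta=0$ and $\delta\le D$. ∎

**Remark 1 (placeholder agents).** Types of unequal size are padded in [3] with placeholder agents, which may make some unanimous entries impossible to visit. Suppose that Assumption 1 holds only for the entries that can be visited, and that (5) also holds for $Q_*$ and $q_*$. Run the proof on all those entries. Using (5) in place of (4) adds a term of size at most $D$ inside the bracket multiplied by $\alpha_t$ in (10). Passing from $q_t-q_*$ to $Q_t-Q_*$ costs another $2D$. Thus $\ell\le(3D+\gamma\delta)/(1-\gamma)$.

**Remark 2 (saddle points).** Suppose that every $\pi_*(s)$ is a saddle point, and that each agent is asymptotically greedy against the current policies of the others:
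$$v_t^j(s)\ge\max_{a^j}\mathbb E_{\pi_t^{-j}(s)}\,q_t^j(s,a^j,\bar a^j)-o(1).$$
Then the one-sided bound (1) needs neither recognition nor any equilibrium condition on $Q_t(s)$. Put $e_t=\max_{s,\mathbf a}(Q_*^j-Q_t^j)$ and $\mu=(\pi_*^j(s),\pi_t^{-j}(s))$. Then
$$v_t^j(s)\ge\mathbb E_\mu Q_*^j(s)-e_t-D-o(1)\ge v_*^j(s)-e_t-D-o(1).$$
Applying Lemma 2 to $-y_t$ in (10), and averaging as before, gives $\limsup e_t\le\gamma D/(1-\gamma)$.

## 4 Conclusion

In this paper, we reduced the convergence analysis of multi type mean field Q-learning to a scalar recursion at the unanimous entries. The resulting bound is explicit and two-sided, and it vanishes under the premises of the original proof.

One limitation is that, as in [3, 4, 13], the equilibrium conditions concern the run of the algorithm and are hard to verify in advance. Finding classes of games in which the Boltzmann dynamics guarantee a small $\delta$ is a natural next step.

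## Appendix A: Illustrative Examples

These examples explain the form of Theorem 1 and are not used in its proof. Both have a single state. As in Algorithm 1 of [3], the stored mean action is the one just played.

**Example 1: recognition cannot be dropped.** Two agents with actions $\{0,1,2\}$ are each other's only neighbour, so $Q_t=q_t$ and $\epsilon=D=0$. With rows indexed by an agent's own action, let
$$r^1=\begin{pmatrix}4&2&2\\0&3&0\\0&0&3\end{pmatrix},\qquad r^2=\begin{pmatrix}4&2&2\\0&0&3\\0&3&0\end{pmatrix}.$$
Take $\gamma=1/10$, $q_0=r$ and $\beta_t=\log\log(t+3)$, and use the rate $1/n$ at the $n$th visit to an entry. By induction, $v_t^j\in[0,40/9]$ and all entries of $q_t-r$ lie in $[0,4/9]$.

Each joint action has conditional probability at least $(\log(t+3))^{-10}/9$ at time $t$. By the conditional Borel–Cantelli lemma it occurs infinitely often, so Assumptions 1 and 2 hold.

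In every stage game, $(0,0)$ is a global optimum because $4>3+4/9$. It is also the only Nash equilibrium, for two reasons.

- In every column, the average reward of actions $1$ and $2$ is at least $1/2>4/9$ below that of action $0$. So they are never both best responses.
- A nonzero action is a best response only if the opponent gives positive probability to the column where it earns $3$. In equilibrium this gives a cycle of implications: agent 1 uses $1$ ⇒ agent 2 uses $1$ ⇒ agent 1 uses $2$ ⇒ agent 2 uses $2$ ⇒ agent 1 uses $1$. Any use of a nonzero action would thus make agent 1 use both.

Hence $Q_*=r+4/9$, and Assumption 3 holds.

After $(1,1)$ is played, action $1$ leads agent 1's other actions by at least $5/9$, so its Boltzmann probability tends to $1$. The entries in that row are at most $31/9$. Thus $v_t^1\le31/9+o(1)$ at the updates of this entry, and Lemma 2 gives
$$\limsup_t Q_t^1(1,1)\le3+\tfrac{31}{90}=Q_*^1(1,1)-\tfrac1{10}.$$
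So (1) fails for every $S\ge0$.

Redrawing the mean actions from the policies before the backup does not help. They stay in $\{1,2\}$ with probability tending to $1$, so the same bound holds for the conditional mean of $v_t^1$, and the fluctuation goes into $\xi_t$.

**Example 2: the factor $1/(1-\gamma)$ in part (ii) is needed.** Agents $0,\dots,4$ have actions $\pm1$, and $\beta_t\to\infty$. Agents $1,\dots,4$ have zero rewards and zero tables, so they play uniformly. Agent 0 sees the types $\{1,2\}$ and $\{3,4\}$, grouped as $(1,3)$ and $(2,4)$, and receives
$$r^0=a^0(a^1a^3+a^2a^4)/2.$$
Put $m_1=(a^1+a^2)/2$ and $m_2=(a^3+a^4)/2$, and initialize
$$q_0^0(a^0,m_1,m_2)=b+a^0m_1m_2-(1-m_1^2)(1-m_2^2),\qquad b=-\frac{\gamma}{4(1-\gamma)}.$$
This is a fixed polynomial plus a constant, so $L$, $\epsilon$ and $D$ do not depend on $\gamma$.

With this table, $v^0=b-1/4$, and the update target is $r^0+b$. The target equals the current entry except when $m_1=m_2=0$ and $r^0=1$. Use rate zero in that case, and otherwise rate $1/n$ at an entry's $n$th update. The table then never changes. Agent 0 plays uniformly whenever the stored means are zero, so every joint action occurs infinitely often and Assumption 1 holds.

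By (3), $Q_t^0=r^0+b$. The uniform profile is a saddle point of every stage game, and of $Q_*$ with $Q_*^0=r^0$. The policies earn exactly its payoffs, so part (ii) applies. Nevertheless,
$$Q_*^0-Q_t^0=\frac{\gamma}{4(1-\gamma)}\quad\text{for all }t.$$
The bound in part (ii) is therefore optimal up to an absolute constant factor.
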